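# A Sharp Per-Source Sample Size Threshold for Data Integration in Well-Conditioned Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

The ψ-learning method integrates several data sources by computing a partial correlation score within each source and combining the scores. Each source must therefore have more observations than there are conditioning variables. In this article, we determine how far this requirement can be relaxed. We consider testing for an edge that has partial correlation at least ρ in every source, given a separator of size $d$. Each source supplies $n$ centered Gaussian observations. Its covariance matrix is arbitrary apart from bounds on the spectrum of the separator and on the explained and residual variances. We find an explicit critical strength $\rho_n$, given by a Chebyshev polynomial and free of $d$. With all other parameters fixed, the minimax number of sources is polynomial in $d$ if $\rho>\rho_n$, and we determine its order. If $\rho<\rho_n$, it is $e^{\Theta(d)}$. One observation per source can thus separate polynomial from exponential cost. The lower bound holds for all tests, and the transition persists when $n$ and the condition number grow subpolynomially in $d$. For finding the strong edges of a well-conditioned network under a correlation screening condition, we locate the critical per-source sample size up to an additive constant.

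KEY WORDS: Cayley–Hamilton theorem; Chebyshev polynomial; Data integration; Minimax lower bound; Partial correlation coefficient.

## 1. INTRODUCTION

A Gaussian graphical model (GGM) joins two variables when their partial correlation, given all the others, is nonzero. Liang, Song, and Qiu (2015) replaced this coefficient by $\psi_{ij}=\rho_{ij|S_{ij}}$, where $S_{ij}$ is a separator found by correlation screening. A notable feature of their ψ-learning method is its treatment of $K$ sources that share a graph but not a covariance matrix. Their Algorithm 2 computes

$$
\frac{\sqrt{n-|S_{ij}|-3}}{2}\log\frac{1+\hat\psi_{ij}}{1-\hat\psi_{ij}} \tag{1}
$$

in each source and combines the results by Stouffer's method. The cost of conditioning, about $|S_{ij}|$ observations, is paid again in every source, and smaller sources contribute nothing. Pooling the raw data is no remedy, since averaging covariance matrices does not preserve the zeros of their inverses. Can many small sources replace a few large ones? This is a high-dimensional form of the incidental parameter problem of Neyman and Scott (1948).

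Earlier work relevant to this question falls into three groups: joint inference, pooling, and estimation of functionals from small samples.

The first group includes the penalized estimators of Guo et al. (2011) and Danaher, Wang, and Witten (2014). Closest to our problem, Ren et al. (2019) tested for an edge that has a known sign pattern across $K$ well-conditioned networks. Their test attains the optimal detection boundary when $n\gg s^2(K+\log p)^2/K$, where $s$ is the maximum degree and $p$ is the number of variables. They also gave a lower bound on the sample size needed for that purpose. This theory concerns faint edges and large sources. It leaves open whether a strong edge can be detected when $n\ll s$.

In the second group, Zhang, Zheng, and Honorio (2021) showed that a pooled graphical Lasso needs only of order $(\log p)/K$ observations per source. They assume incoherence, and they require the average covariance matrix to be entrywise close to one with the correct graph. That requirement limits the heterogeneity studied here.

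In the third group, Kong and Valiant (2017, 2018) estimated spectral moments and residual variances from one sample of size $o(d)$, using chains of inner products and polynomial approximation. They also proved lower bounds for a single sample. Our polynomial upper bound is an adaptation of their estimator. A chain of length $k$ needs $k$ observations from the same source, so this approach stops at length $n$. It is not evident that the limit is real. Indeed, we show that it disappears when the eigenvalues of each source are known.

In this article, we prove that the limit is real and find it exactly. Suppose that the covariance matrix of the $d$ separator variables has its spectrum in $[a,b]$. Suppose also that the separator explains variance at most $B$ of each endpoint and leaves a bounded variance of at least $v$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and define

$$
t_m=T_m\Big(\frac{b+a}{b-a}\Big),\qquad \rho_n=\frac{2B}{v\,t_{n-1}}. \tag{2}
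$$

For fixed parameters, detecting an edge of strength $\rho>\rho_n$ takes of order $d^{k-1}$ sources, where $k$ is the least integer with $\rho_k<\rho$. Detecting an edge of strength $\rho<\rho_n$ takes $e^{\Theta(d)}$ sources.

The main contribution is the exponential lower bound, Theorem 2. To our knowledge, no superpolynomial lower bound was available for this problem. The usual method of matching moments at the alternation points of a best approximation (Lepski, Nemirovski, and Spokoiny 1999) gives only a polynomial bound. We also cancel the effect of all the unmatched moments, up to an exponentially small error. The Cayley–Hamilton theorem expresses this effect through the eigenvalue multiplicities, and we hide it in small random fluctuations of those multiplicities.

Section 2 states the problem and shows that exactly calibrated scores cannot use small sources. Section 3 proves the upper and lower bounds. Section 4 gives an example, Section 5 treats whole networks, and Section 6 discusses what remains open. Two analytic lemmas are proved in the Appendix.

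## 2. GAUSSIAN GRAPHICAL MODELS WITH MANY SOURCES

Fix a pair of variables $X,Y$ and a conditioning vector $Z\in\mathbb R^d$. There are $K$ independent sources. Each provides $n$ independent copies of a centered, nondegenerate Gaussian vector $(X,Y,Z)$, with a covariance matrix of its own. For a given source, write

$$
\Sigma_Z=\operatorname{cov}(Z),\quad \sigma_X=\operatorname{cov}(Z,X),\quad \sigma_Y=\operatorname{cov}(Z,Y),\quad \Gamma=\operatorname{cov}\{(X,Y)\mid Z\}.
$$

The ψ-partial correlation is $\psi=\Gamma_{12}/\sqrt{\Gamma_{11}\Gamma_{22}}$. Let $0<a<b$, $B>0$ and $0<v<\bar v$ be known. We assume the following in every source.

$(A_1)$ $\;aI\preceq\Sigma_Z\preceq bI$.

$(A_2)$ $\;\sigma_X^T\Sigma_Z^{-1}\sigma_X\le B$, $\;\sigma_Y^T\Sigma_Z^{-1}\sigma_Y\le B$, and $\;v\le\Gamma_{11},\Gamma_{22}\le\bar v$.

*Definition 1.* For $0<\rho<1$ and $0<\alpha\le1/8$, let $K^*$ be the least $K$ for which some test of

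$$
H_0:\ \psi=0\text{ in every source}\quad\text{versus}\quad H_1:\ \psi\ge\rho\text{ in every source}
$$

has both error probabilities at most α, uniformly under $(A_1)$ and $(A_2)$.

If each source has its own unknown mean, our bounds hold with $n+1$ observations in place of $n$. For the upper bounds, take $n$ orthonormal contrasts. For the lower bounds, give the means independent normal priors whose variance tends to infinity.

Imposing the adjacency faithfulness condition of Liang, Song, and Qiu (2015) would not change $K^*$. Each partial covariance of an adjacent pair is a nonzero rational function of the free entries of the concentration matrix. The adjacency faithful distributions are therefore dense in each hypothesis, and error probabilities are continuous in the parameters.

We first show that no exactly calibrated replacement for (1) can use small sources.

**Proposition 1.** Let $n\le d$. If a statistic computed from one source has the same distribution throughout $H_0$, then it also has that distribution throughout $H_1$.

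*Proof.* The $(d+2)\times(d+2)$ matrix $A$ of sample cross-products is sufficient. The $n\times d$ data matrix of $Z$ has rank $n$ almost surely, so $A_{XY}=A_{XZ}A_{ZZ}^{+}A_{ZY}$. Thus $A$ is a function of the collection $A'$ of its other entries.

Under $H_0$, the data follow an exponential family with natural statistic $A'$, and the parameter set has an interior point. Hence $A'$ is complete (Lehmann and Romano 2005, Theorem 4.3.1). If an event has constant null probability, its conditional probability given $A$ is therefore constant almost everywhere. All the distributions involved are mutually absolutely continuous, so the event has the same probability under $H_1$. □

## 3. THE CRITICAL SAMPLE SIZE PER SOURCE

Throughout, $C$ denotes an absolute constant that may change from line to line, and $|\cdot|$ is the Euclidean or Frobenius norm.

### 3.1 Two Measures That Can Be Pooled

The following standard device turns second moments into exponential error bounds.

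**Lemma 1.** Let $U_1,\dots,U_K$ be independent with $EU_j^2\le s^2$. Let $\bar U$ be their average after each is clipped to $[-2s^2/t,\,2s^2/t]$. Then

$$
P\Big\{\Big|\bar U-\frac1K\sum_jEU_j\Big|\ge t\Big\}\le2\exp\{-Kt^2/(14s^2)\}.
$$

*Proof.* Clipping changes each mean by at most $t/2$. Apply Bernstein's inequality to the clipped variables with deviation $t/2$. □

For $k\le n$, let

$$
Q_k(\lambda)=\frac1{t_{k-1}}T_{k-1}\Big(\frac{b+a-2\lambda}{b-a}\Big)=1+\sum_{r=1}^{k-1}c_r\lambda^r .
$$

Following Kong and Valiant (2018), form from the observations of one source the chain statistic

$$
\Psi_k=X_1Y_1+\sum_{r=1}^{k-1}c_r\,X_1(Z_1^TZ_2)(Z_2^TZ_3)\cdots(Z_r^TZ_{r+1})\,Y_{r+1}. \tag{3}
$$

**Theorem 1.** Assume $(A_1)$ and $(A_2)$.

(i) If $k\le n$ and $\rho>\rho_k$, then
$$K^*\le \frac{C(\bar v+B)^2}{v^2(\rho-\rho_k)^2}\Big(\frac{8b^2d}{a^2}\Big)^{k-1}\log\frac1\alpha .$$

(ii) For every $n\ge1$ and every ρ,
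$$K^*\le \frac{C(\bar v+B)^2}{v^2\rho^2}\Big(1+\frac{4bB}{av\rho}\Big)^{d}\log\frac1\alpha .$$

*Proof.* (i) The $r$th chain in (3) has mean $\sigma_X^T\Sigma_Z^{r-1}\sigma_Y$, and $|Q_k|\le1/t_{k-1}$ on $[a,b]$. Hence

$$
|E\Psi_k-\Gamma_{12}|=|\sigma_X^T\Sigma_Z^{-1}Q_k(\Sigma_Z)\sigma_Y|\le B/t_{k-1}=v\rho_k/2. \tag{4}
$$

Centered, jointly Gaussian variables satisfy $E\xi^2\eta^2\le3E\xi^2E\eta^2$. Integrating out the observations in order shows that the $r$th chain has second moment at most $3(\bar v+B)^2(3b^2d)^r$. The zeros of $Q_k$ lie in $[a,b]$, so $|c_r|\le\binom{k-1}{r}a^{-r}$. Minkowski's inequality gives

$$
E\Psi_k^2\le3(\bar v+B)^2(8b^2d/a^2)^{k-1}.
$$

Reject when the clipped average of $\Psi_k$ exceeds $v\rho/2$, and apply Lemma 1 with $t=v(\rho-\rho_k)/2$.

(ii) For $s>-1/b$, a Gaussian integral gives

$$
E\big(XYe^{-s|Z|^2/2}\big)=\det(I+s\Sigma_Z)^{-1/2}\big\{\Gamma_{12}+\sigma_X^T\Sigma_Z^{-1}(I+s\Sigma_Z)^{-1}\sigma_Y\big\}. \tag{5}
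$$

Take $s=4B/(av\rho)$, so that the second term in braces is at most $v\rho/4$ in absolute value. Put $t=(v\rho/4)(1+sb)^{-d/2}$. The statistic $(X_1Y_1-v\rho/2)e^{-s|Z_1|^2/2}$ has mean at most $-t$ under $H_0$ and at least $t$ under $H_1$. Its second moment is at most $C(\bar v+B)^2$, so Lemma 1 applies. □

### 3.2 Two Nearly Indistinguishable Populations of Sources

Suppose that the covariance matrices of the sources are drawn independently from a prior $\Pi_0$ on $H_0$, or independently from a prior $\Pi_1$ on $H_1$. Let $f_0,f_1$ be the resulting densities of the data from one source. Their affinity $\mathcal A=\int\sqrt{f_0f_1}$ is at least $1-\operatorname{TV}(f_0,f_1)$. The two errors of any test sum to at least $\mathcal A^{2K}/2$ (Tsybakov 2009, Section 2.4). Therefore

$$
K^*\ge\frac{\log(1/\alpha)}{6\log(1/\mathcal A)}. \tag{6}
$$

For distinct positive $\lambda_1,\dots,\lambda_m$, define the *extrapolation weights* $w_l=\prod_{j\ne l}\lambda_j/(\lambda_j-\lambda_l)$. They satisfy $P(0)=\sum_lw_lP(\lambda_l)$ for every polynomial $P$ of degree less than $m$.

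By the *$m$ Chebyshev nodes* we mean the points of $[a,b]$ at which $|Q_m|$ is maximal, or the single point $a$ if $m=1$. For these nodes,

$$
\sum_l|w_l|=t_{m-1},\qquad \min_l|w_l|\ge\frac a{2bm}. \tag{7}
$$

The equality follows by taking $P=Q_m$, since $w_l$ and $Q_m(\lambda_l)$ have the same sign. For the inequality, the products $\prod_{j\neq l}|\lambda_j-\lambda_l|$ agree up to a factor of 2 (Trefethen 2013, Theorem 5.2). Any two of the $|w_l|$ thus have ratio at most $2b/a$, and their sum is at least 1.

Our priors are supported on the following family. Fix $\lambda_0,\dots,\lambda_m\in[a,b]$ and $B_1,\dots,B_m>0$. The variable parameters are:

- integers $N_0,\dots,N_m\ge2$ with sum $d$;
- numbers $s_1,\dots,s_m$ with $|s_l|\le B_l$;
- the hypothesis $\tau\in\{0,1\}$.

Choose $\beta_{1l},\beta_{2l}\in\mathbb R^{N_l}$ with squared lengths $B_l$ and inner product $s_l$. Let $\xi_l\sim N(0,I_{N_l})$ be independent. Let $(\eta_1,\eta_2)$ be an independent centered Gaussian pair with variances $v$ and correlation $\tau\rho$. Set

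$$
Z=O\big(\sqrt{\lambda_0}\,\xi_0^T,\dots,\sqrt{\lambda_m}\,\xi_m^T\big)^T,\quad X=\sum_{l=1}^m\beta_{1l}^T\xi_l+\eta_1,\quad Y=\sum_{l=1}^m\beta_{2l}^T\xi_l+\eta_2, \tag{8}
$$

where $O$ is a Haar orthogonal matrix, drawn once for each source. Then $\psi=\tau\rho$. Assumptions $(A_1)$ and $(A_2)$ hold whenever $\sum_lB_l\le B$.

Write the data from a source as $x,y\in\mathbb R^n$ and $\mathbf Z\in\mathbb R^{n\times d}$, and put $W=\mathbf Z\mathbf Z^T$. Given $(x,y,W)$, the matrix $\mathbf Z$ is uniform on an orbit of the orthogonal group, whatever the parameters. It therefore suffices to compare the laws of $(x,y,W)$, whose dimension does not involve $d$.

For a real symmetric $n\times n$ matrix $M$ and $u_1,u_2\in\mathbb R^n$, define

$$
R_l=(I-\mathrm i\lambda_lM)^{-1},\qquad \ell_l=-\tfrac12\operatorname{tr}\log(I-\mathrm i\lambda_lM),\qquad q_l=u_1^TR_lu_2 .
$$

A standard normal $\xi\in\mathbb R^n$ satisfies $E\exp(\mathrm i\lambda_l\xi^TM\xi/2+\mathrm iu^T\xi)=\exp(\ell_l-u^TR_lu/2)$. Multiplying over the $d$ latent coordinates, we obtain the characteristic function

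$$
\phi:=Ee^{\mathrm i\{u_1^Tx+u_2^Ty+\operatorname{tr}(MW)/2\}}=\Omega\exp\Big\{\sum_{l=0}^mN_l\ell_l-\sum_{l=1}^ms_lq_l-\tau v\rho\,u_1^Tu_2\Big\}, \tag{9}
$$

where

$$
\log\Omega=-\frac12\sum_{j=1}^2u_j^T\Big(vI+\sum_{l=1}^mB_lR_l\Big)u_j .
$$

The factor Ω does not depend on the variable parameters. Since $\operatorname{Re}R_l\succeq0$ and $|e^{\ell_l}|=\det(I+\lambda_l^2M^2)^{-1/4}$, we have $|\Omega|\le1$ and

$$
|\phi|\le(1+a^2|M|^2)^{-d/4}\exp\{-v(1-\rho)(|u_1|^2+|u_2|^2)/2\}. \tag{10}
$$

The next lemma supplies the priors. It says that a large multiple of a locally convex analytic function is, up to an exponentially small error, the cumulant generating function of a lattice distribution with localized support. Its proof is in Appendix A.1. The dot product is bilinear.

**Lemma 2.** Let $L\ge\max(2,r)$. Let Λ be holomorphic on $\{\omega\in\mathbb C^r:|\omega|<1/L\}$ and real at real points, with its first three derivatives bounded by $L$ in operator norm. Suppose that $\Lambda(0)=0$ and $\nabla^2\Lambda(0)\succeq I$. If $d\ge L^C$, there is a probability distribution π on $\{\nu\in\mathbb Z^r:|\nu/d-\nabla\Lambda(0)|_\infty\le1/L\}$ such that

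$$
\Big|\sum_\nu\pi(\nu)e^{\nu\cdot\omega}-e^{d\Lambda(\omega)}\Big|\le e^{-d/L^C}\quad\text{for all complex }\omega\text{ with }|\omega|\le L^{-C}.
$$

Lemma 3 is the central step. It uses exactly as many nodes $\lambda_1,\dots,\lambda_n$ as there are observations per source.

**Lemma 3.** Take $m=n$ and distinct $\lambda_0,\dots,\lambda_n\in[a,b]$. Let $w_1,\dots,w_n$ be the extrapolation weights of $\lambda_1,\dots,\lambda_n$, and let $\tilde w_0,\dots,\tilde w_n$ be those of $\lambda_0,\dots,\lambda_n$. Suppose that $0<\epsilon\le1/\{2n(n+1)\}$ and $B_l\ge v(\rho|w_l|/2+\epsilon)$ for all $l$. Let

$$
L\ge\max\Big\{2,\ n,\ \frac ba,\ \frac1{1-\rho},\ \frac1\epsilon,\ \sum_l|w_l|,\ \sum_l|\tilde w_l|\Big\}.
$$

If $d\ge L^C$, there are priors $\Pi_\tau$, $\tau=0,1$, on the family (8), under which almost surely $\psi=\tau\rho$ and

$$
N_l\ge\frac d{2n+2}\quad(0\le l\le n),\qquad\Big|s_l-(-1)^\tau\frac{v\rho w_l}2\Big|\le v\epsilon\quad(1\le l\le n), \tag{11}
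$$

and for which $\operatorname{TV}(f_0,f_1)\le e^{-d/L^C}$.

*Proof.* Rescale the variables so that $b=v=1$. Call a quantity *negligible* if, for some absolute $C$, it is at most $e^{-d/L^C}$ whenever $d\ge L^C$. Multiplication by $(dL)^{CL^2}$ preserves this property.

*Step 1: an exact identity.* The matrix $M$ is $n\times n$. Hence the adjugate of $I-\mathrm i\lambda M$ is a polynomial in λ of degree less than $n$, which is a form of the Cayley–Hamilton theorem. Its determinant has degree at most $n$. Write $D_l=\det(I-\mathrm i\lambda_lM)=e^{-2\ell_l}$. Extrapolating both polynomials to $\lambda=0$ gives

$$
I=\sum_{l=1}^nw_lD_lR_l,\qquad 1=\sum_{l=0}^n\tilde w_lD_l. \tag{12}
$$

For $1\le l\le n$, put $z_l=\ell_l-\ell_0$ and $\zeta_l=-q_l/d$, and let $\omega=(z,\zeta)\in\mathbb C^{2n}$. The second identity in (12) expresses each $D_l$ through $z$. Substituting in the first gives $-\rho\,u_1^Tu_2=d\,h(\omega)$, where

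$$
h(\omega)=\rho\,\frac{\sum_{l=1}^nw_le^{-2z_l}\zeta_l}{1+\sum_{l=1}^n\tilde w_l(e^{-2z_l}-1)} .
$$

Restrict $s_l$ to the values $J_l/d$ with $J_l\in\mathbb Z$, and write $\nu=(N_1,\dots,N_n,J_1,\dots,J_n)$. Then (9) becomes

$$
\phi=e^{d\ell_0}\,\Omega\,\exp\{\nu\cdot\omega+\tau d\,h(\omega)\}. \tag{13}
$$

The edge thus enters through the same variables ω as the nuisance parameter ν.

*Step 2: the priors.* On $|\omega|\le1/(8L)$, the denominator of $h$ has modulus at least $1/2$. By Cauchy's estimates, the first three derivatives of $h$ are at most $L^C$ on the ball of half that radius. Moreover, $h$ is real at real points, $h(0)=0$, and $\nabla h(0)=(0,\rho w)$. Define

$$
\Lambda_1(\omega)=\sum_{l=1}^n\Big(\frac{z_l}{n+1}-\frac{\rho w_l\zeta_l}2\Big)+\frac{1+\|\nabla^2h(0)\|}2\,\omega\cdot\omega,\qquad\Lambda_0=\Lambda_1+h .
$$

Both functions satisfy the conditions of Lemma 2 with $L^C$ in place of $L$. Let $\Pi_\tau$ draw ν from the distribution $\pi_\tau$ that the lemma gives for $\Lambda_\tau$, and set $N_0=d-\sum_{l\ge1}N_l$. The support of $\pi_\tau$ and the bound on ε give (11). In particular, $N_l\ge2$ and $|s_l|\le B_l$.

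There are $c,\delta\ge L^{-C}$ such that, on $|\omega|\le\delta$, both approximation errors in Lemma 2 are at most $e^{-cd}$ and $|h(\omega)|\le c/2$. Let $\bar\phi_\tau$ be the average of (13) under $\pi_\tau$. Since $e^{d\Lambda_1}e^{dh}=e^{d\Lambda_0}$ and $|e^{d\ell_0}\Omega|\le1$,

$$
|\bar\phi_1-\bar\phi_0|\le e^{-cd}(1+e^{cd/2})\qquad\text{whenever }|\omega|\le\delta. \tag{14}
$$

*Step 3: total variation.* We have $|\ell_l|\le\sqrt n\,|M|/2$ and $|\zeta_l|\le|u_1||u_2|/d$. Hence (14) holds on

$$
\mathcal R=\big\{|M|\le\delta/(2n),\ \ |u_1|^2+|u_2|^2\le d\delta/(2n)\big\}.
$$

This set has volume at most $(Cd)^D$, where $D=2n+n(n+1)/2\le3L^2$.

Off $\mathcal R$, the square root of the right side of (10) is uniformly negligible. That square root has integral at most $L^{CD}$ over the whole space when $d\ge8D$. It follows that $\int|\bar\phi_1-\bar\phi_0|$ is negligible. By Fourier inversion, the two densities of $(x,y,W)$ differ everywhere by at most a negligible $\Delta>0$.

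Under either prior, $E|(x,y,W)|\le Cnd$. Markov's inequality gives $\operatorname{TV}(f_0,f_1)\le(2R)^D\Delta+Cnd/R$ for every $R>0$. With $R=\Delta^{-1/(2D)}$, both terms are negligible. □

### 3.3 The Transition

**Theorem 2.** Assume $(A_1)$ and $(A_2)$, and let $\rho<\rho_n$. Put

$$
L=\max\Big\{2,\ n,\ \frac ba,\ \frac b{b-a},\ \frac Bv,\ \frac1{1-\rho},\ \frac1{\rho_n-\rho}\Big\}.
$$

There is an absolute constant $C$ such that, for all $d\ge L^C$,

$$
K^*\ge e^{d/L^C}\log(1/\alpha).
$$

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the Chebyshev nodes. Choose $\lambda_0\in[a,b]$ at distance at least $(b-a)/(2n)$ from each of them. Set

$$
B_l=\frac{v\rho_n|w_l|}2,\qquad\epsilon=\min\Big\{\frac{\rho_n-\rho}2\min_l|w_l|,\ \frac1{2n(n+1)}\Big\}.
$$

By (2) and (7), $\sum_lB_l=B$, so the family (8) satisfies both assumptions. The same equations give $1/\epsilon\le L^C$ and $\sum_l|w_l|=2B/(v\rho_n)\le2L^2$.

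For $l\ge1$ we have $\tilde w_l=w_l\lambda_0/(\lambda_0-\lambda_l)$, and all the $\tilde w_l$ sum to 1. Hence $\sum_l|\tilde w_l|\le L^C$. Lemma 3 applies with $L^C$ in place of $L$, and (6) completes the proof. □

To identify the order of $K^*$ above the threshold, we need one more lemma. It is proved by ordinary moment matching in Appendix A.2.

**Lemma 4.** Fix all parameters other than $d$, and suppose that $\rho\le\rho_m$ for some $m\ge1$. Then there are priors on $H_0$ and $H_1$ with $1-\mathcal A=O(d^{-m})$.

**Theorem 3.** Assume $(A_1)$ and $(A_2)$, with $a,b,B,v,\bar v,\rho$ and $n$ fixed. Let $k$ be the least positive integer with $\rho_k<\rho$. As $d\to\infty$, uniformly in $\alpha\le1/8$,

$$
\frac{K^*}{\log(1/\alpha)}=\begin{cases}\Theta(d^{k-1}),&\rho>\rho_n,\\[2pt] e^{\Theta(d)},&\rho<\rho_n.\end{cases}
$$

*Proof.* The upper bounds follow from Theorem 1, and the exponential lower bound from Theorem 2. If $k\ge2$, the polynomial lower bound follows from (6) and Lemma 4 with $m=k-1$. If $k=1$, apply (6) to two fixed laws for $(X,Y)$ with $Z$ independent of them. Their affinity is positive and does not depend on $d$. □

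The transition is not confined to fixed parameters. Fix α, and suppose that $\bar v/v$, $1/\rho$ and $L$ are all $d^{o(1)}$, where $L$ is now defined with $|\rho_n-\rho|$. Theorems 1 and 2 give $\log K^*\le d^{o(1)}$ if $\rho>\rho_n$, and $\log K^*=d^{1+o(1)}$ if $\rho<\rho_n$.

## 4. AN ILLUSTRATIVE EXAMPLE

Let $[a,b]=[1,3]$ and $B=v=1$. Then $(\rho_1,\dots,\rho_5)=(2,\,1,\,2/7,\,1/13,\,2/97)$. Table 1 lists the conclusions of Theorem 3.

*Table 1. Order of the minimax number of sources as $d\to\infty$*

| ρ | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|---|
| 0.99 | $e^{\Theta(d)}$ | $e^{\Theta(d)}$ | $d^2$ | $d^2$ | $d^2$ |
| 0.10 | $e^{\Theta(d)}$ | $e^{\Theta(d)}$ | $e^{\Theta(d)}$ | $d^3$ | $d^3$ |
| 0.05 | $e^{\Theta(d)}$ | $e^{\Theta(d)}$ | $e^{\Theta(d)}$ | $e^{\Theta(d)}$ | $d^4$ |

With two observations per source, even a partial correlation of 0.99 in every source cannot be detected from subexponentially many sources. With three observations, $O(d^2)$ sources suffice, using

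$$
\Psi_3=X_1Y_1-\tfrac87X_1(Z_1^TZ_2)Y_2+\tfrac27X_1(Z_1^TZ_2)(Z_2^TZ_3)Y_3 .
$$

The exponential entries arise because the spectrum is unknown. If it is known, they disappear.

**Proposition 2.** In the setting of Theorem 3, suppose that the eigenvalues of $\Sigma_Z$, with their multiplicities, are known for each source. Then $O\{d^{k-1}\log(1/\alpha)\}$ sources suffice even when $n=1$.

*Proof.* Define $A_r$ by the expansion

$$
\sum_{r\ge0}A_rs^r=e^{s|Z|^2/2}\det(I-s\Sigma_Z)^{1/2}=\exp\Big\{\frac s2\big(|Z|^2-\operatorname{tr}\Sigma_Z\big)-\sum_{j\ge2}\frac{s^j}{2j}\operatorname{tr}\Sigma_Z^j\Big\}.
$$

Each $A_r$ can be computed from one observation and the known eigenvalues. Every fixed $L^q$ norm of $|Z|^2-\operatorname{tr}\Sigma_Z$ is $O(d^{1/2})$, and $\operatorname{tr}\Sigma_Z^j=O(d^{j/2})$ for $j\ge2$. Hence $E(XYA_r)^2=O(d^r)$.

By (5), $E(XYA_r)=\sigma_X^T\Sigma_Z^{r-1}\sigma_Y$ for $r\ge1$. Replace the $r$th chain in (3) by $XYA_r$ and repeat the proof of Theorem 1(i). □

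## 5. LEARNING THE STRUCTURE OF THE NETWORK

We now let the separators be unknown. There are $p$ variables, and the covariance matrices $\Sigma=(\sigma_{ij})$ of the sources are drawn independently from an unknown law Π.

Let $\boldsymbol E$ be the set of pairs whose full partial correlation is nonzero with positive probability. Let $\boldsymbol E_\rho$ be the set of pairs for which it is almost surely at least ρ, or almost surely at most $-\rho$. We make two assumptions. The second is a mean-square version of the screening condition used in ψ-learning.

$(A_3)$ $\;aI\preceq\Sigma\preceq bI$ almost surely.

$(A_4)$ $\;E_\Pi\sigma_{ij}^2\ge\gamma^2$ for every $(i,j)\in\boldsymbol E$.

Let $K^\circ$ be the least number of sources for which some estimator satisfies $P(\boldsymbol E_\rho\subseteq\hat{\boldsymbol E}\subseteq\boldsymbol E)\ge3/4$ for every such Π. The estimator must find all strong edges and report no false ones.

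*Algorithm 1.* (Learning from small sources)

(a) (Screening) On half of the sources, compute the clipped average of $X_1^{(i)}X_1^{(j)}X_2^{(i)}X_2^{(j)}$ for each pair. Let $\hat{\mathcal E}_i$ be the set of $j\ne i$ for which it exceeds $\gamma^2/2$.

(b) (Chain calculation) In each remaining source, compute (3) for each pair $i<j$, with separator $\hat{\mathcal E}_i\setminus\{j\}$.

(c) (Selection) Report the pairs whose clipped average exceeds $a\rho/2$ in absolute value.

The clipping levels are those of Lemma 1, with the accuracies given in the proof below. The inner products over $\hat{\mathcal E}_i$ are computed once per node and source, and then corrected for each $j$. For fixed $n$, the algorithm therefore takes $O(Kp^2)$ operations.

**Theorem 4.** Assume $(A_3)$ and $(A_4)$, with $a,b,\rho$ and $n\ge2$ fixed. There are constants $c_1,c_2>0$ such that the following hold for all sufficiently small γ and all $p\ge\gamma^{-4}$.

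(i) If $\rho\,t_{k-1}>2(b-a)/a$ for some $k\le n$, then Algorithm 1 gives $K^\circ\le c_2\gamma^{-2\max(2,\,k-1)}\log p$.

(ii) If $\rho\,t_{n+1}\le a(b-a)/(4b^2)$, then $e^{c_1/\gamma^2}\log p\le K^\circ\le e^{c_2/\gamma^2}\log p$.

*Proof. Upper bounds.* The statistic in step (a) has mean $E_\Pi\sigma_{ij}^2$ and second moment at most $9b^4$. By Lemma 1, $O(\gamma^{-4}\log p)$ sources estimate all these means to within $\gamma^2/4$, with probability at least $7/8$. On that event, $\hat{\mathcal E}_i$ contains all neighbors of $i$. Since $\sum_j\sigma_{ij}^2\le b^2$, it has at most $4b^2/\gamma^2$ elements, as in Luo, Song, and Witten (2014).

Put $S=\hat{\mathcal E}_i\setminus\{j\}$. In almost every source, the regression of $X^{(i)}$ on the variables in $S\cup\{j\}$ coincides with its regression on all other variables. If β is the coefficient of $X^{(j)}$ and $\varsigma^2$ is the residual variance, then

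$$
\psi/\sqrt{1-\psi^2}=\beta\,\{\operatorname{var}(X^{(j)}\mid X_S)\}^{1/2}/\varsigma .
$$

Enlarging $S$ can only reduce this conditional variance. Thus ψ has the sign of the full partial correlation, vanishes with it, and is at least as large in absolute value.

Assumptions $(A_1)$ and $(A_2)$ hold with $v=a$, $\bar v=b$ and $B=b-a$. Part (i) follows from the proof of Theorem 1(i), with accuracy $a(\rho-\rho_k)/2$ and a union bound over pairs. For the upper bound in (ii), use instead the test of Theorem 1(ii), applied to both $(X,Y)$ and $(X,-Y)$.

*Lower bound.* Take the $n+2$ Chebyshev nodes and discard the endpoints $a$ and $b$. Call the remaining nodes $\lambda_1,\dots,\lambda_n$, and let $w_l$ be their extrapolation weights. Their weights among all $n+2$ nodes have absolute value $|w_l|ab/\{(\lambda_l-a)(b-\lambda_l)\}$. By (7),

$$
\max\Big\{\sum_l\frac{a|w_l|}{\lambda_l-a},\ \sum_l\frac{b|w_l|}{b-\lambda_l}\Big\}\le\frac{b-a}a\,t_{n+1}. \tag{15}
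$$

Choose another point $\lambda_0\in(a,b)$. Apply Lemma 3 with $v=(a+b)/2$, $B_l=v\rho|w_l|$, and a sufficiently small fixed $\epsilon\le\rho/(4n)$.

We first check $(A_3)$. Let $\mathbf B_l\preceq2B_lI$ be the Gram matrix of $\beta_{1l},\beta_{2l}$. By Schur complements, the covariance matrix of (8) has its spectrum in $[a,b]$ if and only if

$$
aI+\sum_l\frac{a\mathbf B_l}{\lambda_l-a}\preceq\Gamma\preceq bI-\sum_l\frac{b\mathbf B_l}{b-\lambda_l}.
$$

The eigenvalues of Γ are within $v\rho$ of $v$. By (15), both inequalities follow from

$$
v\rho\Big(1+\frac{2(b-a)}at_{n+1}\Big)\le\frac{2b^2}a\rho\,t_{n+1}\le\frac{b-a}2 .
$$

Next we check $(A_4)$. Averaging over $O$, each coordinate of $\sigma_X$ and $\sigma_Y$ has mean square at least $a\sum_lB_l/d$. Each off-diagonal entry of $\Sigma_Z$ has mean square

$$
\frac{d\operatorname{tr}\Sigma_Z^2-(\operatorname{tr}\Sigma_Z)^2}{d(d-1)(d+2)},
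$$

which is at least a constant multiple of $1/d$ by (11). Under $\Pi_1$, $\operatorname{cov}(X,Y)=v\rho+\sum_ls_l\ge v\rho/4$. Thus $(A_4)$ holds for $d=\lfloor c_0/\gamma^2\rfloor$, with a small fixed $c_0\le1/2$.

Form $m=\lfloor p/(d+2)\rfloor\ge\lfloor\sqrt p\rfloor$ independent blocks. Make any leftover variables independent with variance $a$. Assign $\Pi_0$ or $\Pi_1$ to each block by a fair coin, using the same assignment for all sources. A successful estimator identifies all $m$ coins.

The posterior factorizes over blocks, and each block has Bayes error at least $\mathcal A^{2K}/4$. The success probability is therefore at most $\exp(-m\mathcal A^{2K}/4)$. By Lemma 3, $1-\mathcal A$ is exponentially small in $d$. Success probability $3/4$ thus requires $K\ge e^{c_1/\gamma^2}\log p$. □

We have $t_m=\cosh(m\vartheta)$, where $\vartheta=\log\{(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)\}$. Theorem 4 therefore places the transition at $n=\vartheta^{-1}\log(1/\rho)$, up to an additive constant that depends only on $b/a$.

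## 6. CONCLUSION

Data integration by ψ-scores needs sources larger than the separator, as does any method built on exactly calibrated scores. Under $(A_1)$ and $(A_2)$, a size that does not depend on the separator is enough when polynomially many sources are available. It suffices that $\rho_n<\rho$. When $\rho_n>\rho$, every method needs exponentially many sources. The hard alternatives all have the same regression coefficient ρ of $Y$ on $X$ given $Z$, so assuming a common effect does not help.

Several questions remain. We have not settled the boundary case $\rho=\rho_n$, and the constants in the two exponents do not match. The constant in Theorem 2 is not optimized, so the theorem describes growth in $d$ rather than a practical number of sources. Our lower bounds cover edges whose sign varies between sources, but the matching upper bounds use a common sign. Finally, the construction varies the trace of $\Sigma_Z$, and the threshold may differ when all marginal variances are known.

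## APPENDIX A: PROOFS OF THE ANALYTIC LEMMAS

### A.1 Proof of Lemma 2

We use the saddlepoint method (Daniels 1954), here to construct a distribution rather than to approximate a given one. We may assume that $L\ge10$. Write $\mu=\nabla\Lambda(0)$ and $\epsilon=L^{-10}$, and define

$$
\mathcal Q=[-L^{-3},L^{-3}]^r,\qquad\mathcal W=\{\nu\in\mathbb Z^r:|\nu/d-\mu|_\infty\le\epsilon\}.
$$

Every $\nu\in\mathcal W$ has $|\nu|\le2dL$, and $\mathcal W$ has at most $(3d)^r$ elements. For real $x$ with $|x|\le L^{-2}$, we have $\nabla^2\Lambda(x)\succeq0.9I$. Taylor's theorem then gives

$$
\operatorname{Re}\Lambda(x+\mathrm i\theta)\le\Lambda(x)-|\theta|^2/4,\qquad\theta\in\mathcal Q. \tag{A.1}
$$

Define

$$
p_x(\nu)=(2\pi)^{-r}\int_{\mathcal Q}\exp\{d\Lambda(x+\mathrm i\theta)-\nu\cdot(x+\mathrm i\theta)\}\,d\theta .
$$

This number is real, by the symmetry $\theta\mapsto-\theta$.

*Step 1: moving the contour.* Let $\nu\in\mathcal W$ and $|x|\le L^{-9}$. Move the contour from real part 0 to real part $x$, one coordinate at a time. On each of the $2r$ side faces, some $|\theta_j|$ equals $L^{-3}$. By (A.1), the integrand there has modulus at most $\exp(3dL^{-8}-dL^{-6}/4)$. Hence

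$$
|p_x(\nu)-p_0(\nu)|\le e^{-d/L^7}. \tag{A.2}
$$

*Step 2: positivity.* Fix $\nu\in\mathcal W$. The function $\Lambda(x)-\nu\cdot x/d$ vanishes at 0. On $|x|=L^{-9}$, it is at least $0.45L^{-18}-L^{-18.5}>0$. It therefore has an interior minimizer $x$, at which $\nabla\Lambda(x)=\nu/d$.

For this $x$, the number $p_x(\nu)$ is a positive multiple of

$$
\int_{\mathcal Q}\exp\{-d\,\theta^T\nabla^2\Lambda(x)\theta/2+\varrho(\theta)\}\,d\theta,\qquad|\varrho(\theta)|\le dL|\theta|^3/6 .
$$

On $|\theta|\le d^{-2/5}$, we have $|\varrho|\le1$, so the integrand has positive real part. The cube $|\theta|_\infty\le1/d$ contributes at least $d^{-r}/C$ to that real part. By (A.1), the region $|\theta|>d^{-2/5}$ contributes at most $\exp(-d^{1/5}/4)$ in modulus. Thus $p_x(\nu)>0$ for $d\ge L^C$.

By (A.2), $p_0(\nu)\ge-e^{-d/L^7}$. Put $p^+=\max(p_0,0)$. Then

$$
|p^+(\nu)-p_x(\nu)|\le2e^{-d/L^7}\qquad\text{for all }\nu\in\mathcal W\text{ and all }|x|\le L^{-9}. \tag{A.3}
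$$

*Step 3: the coefficients outside $\mathcal W$.* Let $|x|\le L^{-12}$. The function $F_x(\theta)=e^{d\Lambda(x+\mathrm i\theta)}1_{\mathcal Q}(\theta)$ on $[-\pi,\pi]^r$ has Fourier coefficients $p_x(\nu)e^{\nu\cdot x}$.

Fix a coordinate $j$ and an integer $m>d(\mu_j+\epsilon)$. Put $y=m-d(\mu_j+\epsilon/2)\ge d\epsilon/2$. For $0\le t\le L^{-12}$, the bound on the Hessian gives $\Lambda(x+te_j)\le\Lambda(x)+t(\mu_j+\epsilon/2)$. Shift the $j$th contour to the right by $L^{-12}$ and use (A.1). For all values of the other coordinates,

$$
\Big|\int F_x(\theta)e^{-\mathrm im\theta_j}\,d\theta_j\Big|\le e^{d\Lambda(x)}\Big(e^{-y/L^{12}}+\frac2y\,e^{-d/(4L^6)}\Big).
$$

The squares of these bounds sum over $m$ to at most $CL^{12}e^{2d\Lambda(x)-d/L^{22}}$. A shift to the left treats $m<d(\mu_j-\epsilon)$ in the same way. Apply Parseval's identity in the other coordinates and sum over $j$. For $d\ge L^C$, this gives

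$$
\Big\|F_x-\sum_{\nu\in\mathcal W}p_x(\nu)e^{\nu\cdot(x+\mathrm i\theta)}\Big\|_{L^2(d\theta)}\le e^{d\Lambda(x)-d/L^{23}}. \tag{A.4}
$$

*Step 4: a uniform bound.* Let $\delta=L^{-26}$, and consider the holomorphic function

$$
\mathcal D(\omega)=e^{d\Lambda(\omega)}-\sum_{\nu\in\mathcal W}p^+(\nu)e^{\nu\cdot\omega}.
$$

For $|x|\le2\delta$ and $\nu\in\mathcal W$, both $d\Lambda(x)$ and $\nu\cdot x$ are at most $4d/L^{25}$. By (A.3) and (A.4),

$$
\|\mathcal D(x+\mathrm i\,\cdot)\|_{L^2(\mathcal Q)}\le e^{4d/L^{25}}\big\{e^{-d/L^{23}}+2(3d)^re^{-d/L^7}\big\}.
$$

Square this bound, integrate over $x$, and apply the mean value inequality for $|\mathcal D|^2$ on complex balls of radius δ. The volume factors are at most $L^{CL}$. Hence $|\mathcal D(\omega)|\le e^{-d/(2L^{23})}$ for $|\omega|\le\delta$ and $d\ge L^C$.

Taking $\omega=0$ shows that the total mass of $p^+$ on $\mathcal W$ is within $e^{-d/(2L^{23})}$ of 1. Normalize it to obtain π. Since $|e^{\nu\cdot\omega}|\le e^{2d/L^{25}}$ for $|\omega|\le\delta$, the final error is at most $e^{-d/L^{24}}$. □

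### A.2 Proof of Lemma 4

Implied constants here may depend on the fixed parameters. Use (8) with the $m$ Chebyshev nodes and $\lambda_0=b$. For $l\ge1$, set

$$
N_l=2,\qquad B_l=v\rho_m|w_l|/2,\qquad s_l=(-1)^\tau v\rho w_l/2 .
$$

Put $\varepsilon=d^{-1/2}$ and $\xi=(M,u_1,u_2)$. Let $f_\tau$ now denote the density of $(x,y,\varepsilon(W-dbI))$. By (9), its characteristic function is $\exp\{\varepsilon^{-2}G_\tau(\varepsilon\xi)+G(\varepsilon\xi)\}$, where

$$
G_\tau=\ell_0-\frac{\mathrm ib}2\operatorname{tr}M+\log\Omega-\sum_ls_lq_l-\tau v\rho\,u_1^Tu_2,\qquad G=2\sum_{l\ge1}(\ell_l-\ell_0).
$$

These functions are analytic near 0. Also, $G(0)=0$, and the expansion of $G_\tau$ begins with a negative definite quadratic form. By the extrapolation property,

$$
G_1-G_0=v\rho\,u_1^T\Big(\sum_lw_lR_l-I\Big)u_2=O(|\xi|^{m+2}). \tag{A.5}
$$

In particular, the two quadratic forms agree. Let φ be the corresponding Gaussian density and $\hat\varphi$ its characteristic function.

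Let $J=4m+4$. On $|\xi|\le d^{1/10}$, Taylor expansion in ε writes the characteristic function as

$$
\hat\varphi(\xi)\Big\{1+\sum_{j=1}^{J-1}\varepsilon^j\hat P_{\tau j}(\xi)+O\big(\varepsilon^J(1+|\xi|)^{3J}\big)\Big\},
$$

where the $\hat P_{\tau j}$ are polynomials that vanish at 0. By (10), the integral of its modulus over $|\xi|>d^{1/10}$ is smaller than any power of ε. Fourier inversion gives the uniform expansion

$$
f_\tau=\varphi\Big(1+\sum_{j=1}^{J-1}\varepsilon^jP_{\tau j}\Big)+O(\varepsilon^J), \tag{A.6}
$$

with polynomials $P_{\tau j}$ satisfying $\int\varphi P_{\tau j}=0$. By (A.5), $P_{0j}=P_{1j}$ for $j<m$.

The set $\mathcal B=\{\varphi\ge\varepsilon^{2m+2}\}$ has radius $O(\sqrt{\log d})$. On it, (A.6) gives $f_0\ge\varphi/2$ for large $d$. It also gives $|f_1-f_0|\le\varepsilon^mP\varphi$ there, for a fixed polynomial $P$. Hence

$$
\int_{\mathcal B}(\sqrt{f_1}-\sqrt{f_0})^2\le\int_{\mathcal B}\frac{(f_1-f_0)^2}{f_0}=O(\varepsilon^{2m}).
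$$

The main term of (A.6) has total integral 1, and its integral off $\mathcal B$ is $O(\varepsilon^{2m+1})$. Integrating (A.6) over $\mathcal B$ therefore shows that each $f_\tau$ gives mass $O(\varepsilon^{2m+1})$ to the complement of $\mathcal B$. Thus $2(1-\mathcal A)=\int(\sqrt{f_1}-\sqrt{f_0})^2=O(d^{-m})$. □
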